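# Minimax-Optimal Gray-Box Feedback Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gray-box controller optimizes the steady state of a plant using output measurements and approximate sensitivities. For nonconvex problems with $p$ inputs, He, Bolognani, Muehlebach, and Dörfler bound the average squared gradient after $T$ actuations by rates between $O(p/T^{2/3})$ and $O(p/T^{1/3})$. We determine the optimal rate under their assumptions. Suppose the objective is $L$-smooth with initial gap $\Delta$, and the model-based gradient at time $k$ has error at most $\sigma_k$. For every $p$, every $T$, and every nonincreasing error schedule, the minimax rate is, up to absolute constants,
$$
\frac1T\Big(L\Delta+\min\Big\{\sum_{k<T}\min(\sigma_k^2,L\Delta),\ pL\Delta\Big\}\Big).
$$
One controller attains this rate without knowing the horizon or the errors. The lower bound covers all randomized controllers with exact measurements. For $p\ge80$, we also determine the optimal best-iterate rate under arbitrary error schedules.

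## I. Introduction

Power networks and process plants must operate efficiently even though their input-output maps are only roughly known. Feedback optimization addresses this task by placing an iterative algorithm in the loop with the plant. Each iteration then costs a physical actuation, so it matters how many actuations an imperfect model can save.

### A. Related Work

Model-based controllers build gradients from a sensitivity matrix. Their rates are dimension-free, but a persistent model error leaves a persistent bias [1, Theorem 2]. Model-free controllers use objective values instead [2]. Two-point differences give the rate $O(p/T)$ [3] and have been implemented in closed loop [4]. Sharper guarantees for one-point feedback appear in [5].

Several methods use both kinds of information. He et al. [1] combine the two gradient estimates with scheduled weights. Cheng et al. [6] take finite differences along a prior and along random directions for convex objectives. Ryabchenko et al. [7] use directional hints for variance reduction in the nonconvex case. Chayti et al. [8] track the unmodeled part of the gradient.

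Existing lower bounds concern other forms of access. Gradient descent is optimal for exact first-order oracles in high dimension [9], and also in sufficiently large fixed dimension [10], [11]. Biased stochastic derivatives are studied in [12]. The closest result is due to Xia and Yuan [13]. They show that reaching gradient norm $\epsilon$ takes $\Omega(pL\Delta/\epsilon^2)$ exact values when $p\gtrsim(L\Delta/\epsilon^2)\log(2+L\Delta/\epsilon^2)$. Their algorithms receive no model, and their dimension condition excludes long horizons on a fixed plant.

### B. Motivation

The main theorem of [1] exhibits a trade-off between dimension and horizon, and its tuning uses both the horizon and the decay rate of the model error. It leaves open whether either feature is necessary. It also leaves open whether exact measurements can correct a biased model fast enough to improve on both the model-based and the model-free rate. Settling this requires a lower bound against controllers that use both sources together.

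### C. Contributions

- We give a controller with one actuation per iteration that needs neither the horizon nor the model quality. In the three regimes of [1, Theorem 1], it improves the rate by factors of at least $T^{1/3}$, $T^{2/3-\theta}$, and $T^{2/3}$, where $\theta$ is the decay exponent of the error.
- Our main result is a matching lower bound for every dimension, horizon, and nonincreasing error schedule. There is no logarithmic gap.
- We determine the optimal best-iterate rate for arbitrary schedules when $p\ge80$. This includes models that are accurate only intermittently.

The controller uses the probing idea of [6]. The lower bound follows the hidden-path approach of [14], which is used recursively in [10]. Moving a well in a hidden direction, so that each value is one linear measurement, appears in [13]. What we add is a construction that stays hard when approximate gradients are supplied, at all accuracy scales simultaneously.

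Section II states the problem, Section III gives the controller, and Section IV presents the bounds. Section V concludes. The proofs are in the appendix.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Consider
$$
\min_{u\in\mathbb R^p,\ y\in\mathbb R^q}\ \Phi(u,y)\quad\text{s.t.}\quad y=h(u,d),\tag{1}
$$
where $\Phi$ is known, while the steady-state map $h$ and the constant disturbance $d$ are not. Write $f(u)=\Phi(u,h(u,d))$ and fix an initial point $w_0$.

**Assumption 1.** The map $h$ is differentiable in $u$. The function $\Phi$ is differentiable and $M_\Phi$-Lipschitz in $y$.

**Assumption 2.** The function $f$ is Lipschitz and $L$-smooth, and $f(w_0)-\inf f\le\Delta$.

**Assumption 3.** Applying $u_k$ reveals $y_k=h(u_k,d)$ and a matrix $\hat H_k\in\mathbb R^{p\times q}$ with
$$
M_\Phi\|\hat H_k-\nabla_uh(u_k,d)\|\le\sigma_k .
$$
The schedule $\sigma_k\in[0,\infty]$ is deterministic.

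This is the setting of [1, Theorem 1]. Its three regimes are $\sigma_k=\bar\sigma(k+1)^{-\theta}$ with $\theta\ge1/3$, $0<\theta<1/3$, and $\theta=0$. By the chain rule,
$$
\phi_k\triangleq\nabla_u\Phi(u_k,y_k)+\hat H_k\nabla_y\Phi(u_k,y_k)
\quad\text{satisfies}\quad\|\phi_k-\nabla f(u_k)\|\le\sigma_k.\tag{2}
$$

A *controller* is any randomized rule that selects inputs $u_k$ and candidate solutions $w_k$ from earlier observations, with $w_0$ prescribed. The two points need not be close. Put $G_k=\|\nabla f(w_k)\|^2$ and define
$$
R_T^{\rm avg}=\inf\sup\frac1T\sum_{k<T}\mathbb E G_k,\qquad
R_T^{\rm best}=\inf\sup\min_{k<T}\mathbb E G_k .
$$
The infimum is over controllers, which may know $L$, $\Delta$, $T$, and the schedule. The supremum is over all instances satisfying Assumptions 1–3. The Lipschitz constant of $f$ must be finite but is not prescribed. The averaged criterion is the one used in [1].

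### B. Preliminaries on Directional Measurements

Our upper bound rests on the progress obtained from one finite difference.

**Lemma 1.** Let $\|v\|=1$, $\delta>0$, and $\zeta=(f(w+\delta v)-f(w))/\delta$. Then
$$
f(w-\zeta v/L)\le f(w)-\frac{(\nabla f(w)^\top v)^2}{2L}+\frac{L\delta^2}{8}.
$$

Our lower bounds use two standard facts about random directions.

**Lemma 2.** Let $\omega$ be uniform on the unit sphere of $\mathbb R^n$.

(a) A fixed ball of radius $r<1$ contains $\omega$ with probability at most $r^{n-1}$.

(b) Suppose the inner products of $\omega$ with $k\le n$ adaptively chosen vectors are observed. Let $\omega^\perp$ be the component of $\omega$ orthogonal to these vectors. Then $\mathbb E\|\omega^\perp\|^2\ge1-k/n$, and the law of $\omega^\perp$ given the observations is symmetric.

## III. Design of the Gray-Box Controller

The model proposes directions, and measurements determine the step lengths. Fix $\delta>0$, and set $\delta_k=\delta/(k+1)$ and $v_0=0$. At time $k$, apply $u_k=w_k+\delta_kv_k$ and compute
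$$
\bar\Phi_k=\begin{cases}\Phi(u_k,y_k),&v_k=0,\\ \bar\Phi_{k-1},&v_k\ne0,\end{cases}
\qquad
\zeta_k=\frac{\Phi(u_k,y_k)-\bar\Phi_k}{\delta_k}.\tag{3a}
$$
Then choose one of three updates, uniformly and independently of the past:
$$
(w_{k+1},v_{k+1})=
\begin{cases}
(w_k,\ \phi_k/\|\phi_k\|)&\text{(probe the model direction)},\\
(w_k,\ \text{a uniform unit vector})&\text{(probe at random)},\\
(w_k-\zeta_kv_k/L,\ 0)&\text{(step)}.
\end{cases}\tag{3b}
$$
We read $\phi_k/\|\phi_k\|$ as zero when $\phi_k=0$.

The candidate changes only when $v$ is reset to zero, so $\bar\Phi_k=f(w_k)$ at all times. By Lemma 1, a misleading model direction can raise $f$ by at most $L\delta_k^2/8$. The random order of the updates gives every sensitivity matrix a constant chance of being used.

## IV. Performance Analysis and Comparison

### A. Performance Certificates

Let $\sigma_{(1)}\le\dots\le\sigma_{(T)}$ be the sorted values of $\sigma_0,\dots,\sigma_{T-1}$, and put $\sigma_{(0)}=0$.

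**Theorem 1.** Let Assumptions 1–3 hold and put $\Gamma=18L\Delta+5L^2\delta^2$. The controller (3) satisfies
$$
\sum_{k=0}^\infty\mathbb E\Big[(G_k-2\sigma_k^2)_++\frac{G_k}{p}\Big]\le\Gamma.\tag{4}
$$
Consequently, $\nabla f(w_k)\to0$ almost surely, and for all $T\ge1$,
$$
\frac1T\sum_{k<T}\mathbb EG_k\le\frac1T\min\Big\{p\Gamma,\ \Gamma+\sum_{k<T}\min(2\sigma_k^2,\Gamma)\Big\},\tag{5}
$$
$$
\min_{k<T}\mathbb EG_k\le2\min_{0\le m\le T}\Big\{\sigma_{(m)}^2+\frac{\Gamma}{1+m+T/p}\Big\}.\tag{6}
$$

The first term in (4) gives dimension-free progress while the gradient is well above the model error. The second gives progress at a $1/p$ fraction of that speed, whatever the model reports.

### B. Fundamental Limits

The next lemma provides one random plant that is hard at many accuracy levels $\gamma_g$.

**Lemma 3.** There is an absolute constant $K$ with the following property. Let $p\ge80$, $n_0\ge K$, and $n_g=2^gn_0$. Suppose $\gamma_0,\dots,\gamma_{\bar g}>0$ satisfy
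$$
2^{-0.6}\gamma_g\le\gamma_{g+1}\le\gamma_g,\qquad K\sum_g n_g\gamma_g^2\le L\Delta .
$$
For every schedule there is a random instance satisfying Assumptions 1–3 on which every controller obeys
$$
\mathbb P\Big(\min_{k<t}\|\nabla f(w_k)\|\ge\gamma_g/12\Big)\ge\frac34
$$
for each pair $(g,t)$ with
$$
\#\{k<t:\sigma_k<K\gamma_g\}+t/p\le n_g/K.\tag{7}
$$

In the construction, one input coordinate acts as a clock. The objective increases along the clock except inside a moving well. A wide well repeatedly hands its depth to a narrow one at a hidden location, which prevents jumping ahead. The smallest relocations have gradients of order $\gamma_g$, so an inaccurate model can omit them. Following each of them then takes order $p$ measurements.

This leads to our main result.

**Theorem 2.** There is an absolute constant $c>0$ such that, for all $p,T\ge1$, all $L,\Delta>0$, and every nonincreasing schedule,
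$$
cV_T\le R_T^{\rm avg}\le23V_T,\qquad
V_T=\frac1T\Big(L\Delta+\min\Big\{\sum_{k<T}\min(\sigma_k^2,L\Delta),\ pL\Delta\Big\}\Big).
$$

For the best iterate, the schedule need not be monotone.

**Theorem 3.** There is an absolute constant $c>0$ such that, for all $p\ge80$, $T\ge1$, $L,\Delta>0$, and every schedule,
$$
cV_T'\le R_T^{\rm best}\le46V_T',\qquad
V_T'=\min_{0\le m\le T}\Big\{\sigma_{(m)}^2+\frac{L\Delta}{1+m+T/p}\Big\}.
$$

The controller (3) attains both upper bounds for any $\delta\le\sqrt{\Delta/L}$. The hard plants have a single output. Their approximate sensitivities are exact derivatives of $L$-smooth surrogate plants, and the surrogate does not change over time when $\sigma_k$ is constant.

### C. Comparison with Existing Controllers

Table I specializes Theorem 2 to $\sigma_k=\bar\sigma(k+1)^{-\theta}$. It suppresses $L$, $\Delta$, and $\theta$. It shows $\bar\sigma$ only in the last column, where we take $\bar\sigma^2\le L\Delta$.

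**Table I. Orders of the average squared gradient**

| Controller | $\theta\ge1/3$ | $0<\theta<1/3$ | $\theta=0$ |
|---|---|---|---|
| Model-based [1] | $T^{-\min(1,2\theta)}$ | $T^{-2\theta}$ | $1/T+\bar\sigma^2$ |
| Two-point model-free [3] | $p/T$ | $p/T$ | $p/T$ |
| Gray-box [1, Theorem 1] | $p/T^{2/3}$ | $p/T^{1/3+\theta}$ | $p/T^{1/3}$ |
| Controller (3), **and lower bound** | $\min\{p/T,\,T^{-\min(1,2\theta)}\}$ | $\min\{p/T,\,T^{-2\theta}\}$ | $\min\{p/T,\,1/T+\bar\sigma^2\}$ |

At $\theta=1/2$, replace $T^{-\min(1,2\theta)}$ by $\ln(eT)/T$. Theorem 2 shows that this logarithm is necessary.

For nonincreasing errors, the better of the model-based and two-point rates is therefore achievable without knowing which is better. No combination of model and measurements improves on it in the worst case.

Theorem 3 also identifies a threshold. Take $\sigma_k\equiv\bar\sigma$ and $\epsilon^2\ll L\Delta$. Reaching $\mathbb EG_k\le\epsilon^2$ takes $\Theta(L\Delta/\epsilon^2)$ actuations when $\epsilon$ exceeds a large constant multiple of $\bar\sigma$. It takes $\Theta(pL\Delta/\epsilon^2)$ when $\epsilon$ is below a small constant multiple.

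With intermittent accuracy, the controller can beat both baseline guarantees. If $\sigma_k=0$ at an unknown half of the times and $\sigma_k=\infty$ otherwise, (6) gives $O(L\Delta/T)$. The model-based bound is then vacuous, and the two-point bound is larger by a factor of $p$.

## V. Conclusion

We determined the minimax rate of static gray-box feedback optimization and attained it without knowledge of the model quality. The lower-bound constants are far from sharp, and we did not optimize the threshold $80$. As in the main theorem of [1], the plant is an algebraic map, measurements are exact, and sensitivities are supplied at the applied inputs. Measurement noise, plant dynamics, and models that can be inspected globally offline are not covered.

## Appendix

Throughout, $C$ and $O(\cdot)$ denote absolute constants. In the lower bounds we take $w_0=0$, $q=1$, $\Phi(u,y)=y$, and $h=f$. An instance is then a function $f$ together with approximate gradients.

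### A. Proofs of Lemmas 1 and 2

For Lemma 1, put $\pi=\nabla f(w)^\top v$. Smoothness gives $|\zeta-\pi|\le L\delta/2$ and
$$
f(w-\zeta v/L)-f(w)\le\frac{\zeta^2-2\zeta\pi}{2L}=\frac{(\zeta-\pi)^2-\pi^2}{2L}.
$$

For Lemma 2(a), we may assume $n\ge2$. Every point of the ball is within distance $r$ of a fixed line through the origin. The squared distance from $\omega$ to that line has law $\mathrm{Beta}(\frac{n-1}2,\frac12)$. Substituting $t=r^2t'$ in the beta integral bounds its distribution function at $r^2$ by $r^{n-1}$.

For (b), orthonormalize the vectors as they are chosen. By induction and rotational invariance, the unobserved component is conditionally uniform on a sphere in the orthogonal complement. Extend the sequence to $k$ orthonormal vectors if necessary. The resulting coordinates have the law of $k$ fixed coordinates of $\omega$, whose expected sum of squares is $k/n$. ∎

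### B. Proof of Theorem 1

Put $\pi_k=\nabla f(w_k)^\top v_k$. A step occurs with conditional probability $1/3$, and it leaves $w_k$ unchanged if $v_k=0$. Telescoping Lemma 1 gives
$$
\sum_k\mathbb E\pi_k^2\le6L\Delta+\frac{L^2}4\sum_k\delta_k^2.\tag{8}
$$
By (2), the distance from $\nabla f(w_k)$ to the span of $\phi_k$ is at most $\sigma_k+L\delta_k$. Its squared projection on that span is thus at least $(G_k-2\sigma_k^2)_+-2L^2\delta_k^2$. Averaging over (3b),
$$
3\,\mathbb E\pi_{k+1}^2\ge\mathbb E\big[(G_k-2\sigma_k^2)_++G_k/p\big]-2L^2\delta_k^2.
$$
Since $\frac{11}4\sum_k\delta_k^2\le5\delta^2$, this and (8) prove (4). In particular, $\sum_kG_k<\infty$ almost surely.

Lemma 1 also gives $f(w_k)\le f(w_0)+\frac L8\sum_i\delta_i^2$. Hence $G_k\le2L(f(w_k)-\inf f)\le\Gamma$, and so
$$
G_k\le(G_k-2\sigma_k^2)_++\min(2\sigma_k^2,\Gamma).
$$
Together with (4), this proves (5).

Finally, let $G=\min_{k<T}\mathbb EG_k$. Keeping the first term of (4) only at the $m$ most accurate times gives $m(G-2\sigma_{(m)}^2)_++TG/p\le\Gamma$. Adding $G\le\Gamma$ yields $(1+m+T/p)(G-2\sigma_{(m)}^2)_+\le2\Gamma$, which proves (6). ∎

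### C. An Auxiliary Lemma on Moving Wells

Write points as $(x,\tau)\in\mathbb R^{p-1}\times\mathbb R$. The clock $\tau$ is an input coordinate and is unrelated to the iteration count. Primes denote derivatives in $\tau$.

*Wells.* For $A\ge1$ and $\rho\ge0$, define
$$
U_{A,\rho}(x)=\frac{(A-\xi)_+^2}{A},\qquad \xi=(\|x\|-\rho)_+^2,\qquad P_A=U_{A,0}.
$$
The function $U_{A,\rho}$ is radially nonincreasing. It equals $A$ on its *plateau* $\|x\|\le\rho$ and vanishes for $\|x\|\ge\rho+\sqrt A$. Direct computation gives
$$
A-2\|x\|^2\le U\le A,\qquad\partial_\rho U=\|\nabla_xU\|\le4\|x\|,\tag{9}
$$
$$
\partial_AU=(1-\xi^2/A^2)_+,\qquad2\|x\|\,\partial_AP_A\le\|\nabla_xP_A\|.\tag{10}
$$
Since $P_A/A$ is nondecreasing in $A$ and $\partial_AP_A\le1$,
$$
P_{A_0}+P_{A-A_0}\le P_A\le A_0+P_{A-A_0}.\tag{11}
$$

*Scales.* Let $r_*$ be a sufficiently large absolute constant. Choose $r_0\in[r_*,r_*^{20/19})$, and set $r_{-1}=r_0$. For $j\ge0$ let $r_{j+1}=r_j^{20/19}$ and $D_j=3r_{j+1}$. Starting from $S_0=D_0$ and $m_1=1$, define
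$$
m_j=\lceil r_{j+2}/S_{j-1}\rceil\ \ (j\ge2),\qquad S_j=m_jS_{j-1}+5D_j,\qquad N_j=m_1\cdots m_j.
$$
For $j\ge2$ we have
$$
r_{j+2}\le S_j\le2r_{j+2},\qquad S_j/C\le N_j\le S_j.\tag{12}
$$
The first claim follows by induction from $S_1\le2r_3$ and $S_j\le r_{j+2}+S_{j-1}+15r_{j+1}$. The second follows from $S_j/N_j\le S_1\prod_{i\ge2}(1+15r_{i+1}/r_{i+2})\le C$.

*Moves.* A move of level $j$ is a function $Q(x,\tau)$ on a clock interval of length $S_j$. Its data are endpoints $a,b$, a slope $e\ge1$, and an affine depth $A(\tau)$, subject to
$$
\|b-a\|\le r_{j+1},\qquad A'=e+1,\qquad e^2+1\le A\le r_{j-1}^2.\tag{13}
$$
A parameter *glides* between two values if it interpolates them with the profile $3t^2-2t^3$, $t\in[0,1]$, over a clock interval of length $D_j$.

At level $0$, set $Q=P_A(x-c)$, where $c$ glides from $a$ to $b$. We regard this as a travel phase.

At level $j\ge1$, draw independent uniform unit directions $\omega_1,\dots,\omega_{m_j}$, which the move *owns*. Its waypoints are $c_0=a$ and $c_i=a+r_j\omega_i/2$. Let $A_0$ be affine with slope $e-1$, and with $A-A_0=1$ at the start of the move. Then $A_0\ge e^2$. Put
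$$
Q=(1-\mu)P_A(x-c)+\mu\big[U_{A_0,\rho}(x-a)+P_{A-A_0}(x-c)\big].\tag{14}
$$
Starting from $(\mu,\rho,c)=(0,0,a)$, the move has six phases.

1. *Split:* $\mu$ glides to $1$.
2. *Widen:* $\rho$ glides to $r_j$.
3. *Relay:* the last term of (14) is replaced by $m_j$ consecutive moves of level $j-1$, called children. Child $i$ goes from $c_{i-1}$ to $c_i$ with slope $1$ and depth $A-A_0$. Afterwards $c=c_{m_j}$.
4. *Merge:* $\mu$ glides to $0$.
5. *Travel:* $c$ glides to $b$.
6. *Rest:* $\mu,\rho,c$ stay fixed for a length $D_j$.

The children satisfy (13). Their depth is at least $2$. It is at most $1+2S_j\le r_{j-2}^2$ if $j\ge2$, and at most $A\le r_0^2$ if $j=1$. Every glide covers a distance of at most $2r_{j+1}$, so it has speed at most $1$ and acceleration $O(1/D_j)$.

Level-1 moves are called *stages*. A level-$j$ move contains $N_j$ of them. The *masked* function $\hat Q$ is obtained by multiplying each stage by a factor that glides from $1$ to $0$ during its split, stays at $0$, and glides back to $1$ during its rest.

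**Lemma 4.** Every move has the following properties, with constants independent of its level.

(i) $0\le Q\le A$, and $\nabla Q$ is $O(1)$-Lipschitz. At the start and the end, $Q$ agrees to first order with $P_A(x-a)$ and $P_A(x-b)$, respectively.

(ii) $Q(\cdot,\tau)$ vanishes outside the ball of radius $2r_j$ about $(1-\lambda)a+\lambda b$, where $\lambda(\tau)\in[0,1]$ is the fraction of the travel completed.

(iii) $\|\nabla(e\tau-Q)\|\ge1/12$.

(iv) $\hat Q$ satisfies (i) and (ii), and $\|\nabla\hat Q-\nabla Q\|\le C$.

*Proof.* We use induction on the level.

(ii) All waypoints lie within $r_j/2$ of $a$. The supports of the children, and of the $P$ terms during the merge, therefore lie within $r_j/2+2r_{j-1}<r_j$ of $a$. They are strictly inside the plateau. The $U$ term is supported within $r_j+r_{j-1}$ of $a$. During travel, $c$ is within $r_j/2$ of $(1-\lambda)a+\lambda b$, and $\sqrt A\le r_{j-1}$. These facts give (ii).

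(i) The range of $Q$ is immediate. First-order matching holds at every phase boundary because glides start and end with zero velocity.

The function $(A-\xi)_+^2/A$ is $C^1$ in $(A,\xi)$, with bounded first derivatives. Its second derivatives are at most $2/A$ in magnitude for $\xi<A$ and vanish for $\xi>A$. The gradient of $\xi$ in $(x,\rho)$ is $O(1)$-Lipschitz and has squared norm $8\xi$. Each depth in (14) has a derivative bounded by a constant times its square root.

By the chain rule, each well in (14) has an $O(1)$-Lipschitz gradient of norm $O(\sqrt A)$. The factors involving $\mu$ add $O(\sqrt A/D_j+A/D_j^2)=O(1)$ to the Lipschitz constant. During the relay, the $U$ term is affine near the support of the child. Hence the constants do not accumulate across levels.

(iii) During the relay, on the plateau, $e\tau-Q$ equals $\tau-Q_{\rm child}$ plus a constant, and induction applies. Off the plateau, its clock derivative is $e-(e-1)\partial_AU\ge1$.

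In the other phases, the terms of (14) with nonzero $x$-gradient at a given point are radially nonincreasing about a common center. For the merge, this holds because the $P$ terms are supported in the plateau. Thus the norms of their weighted gradients add up to $\|\nabla_xQ\|$.

Let $\Pi$ be the contribution of the gliding parameter to $\partial_\tau Q$. With $\partial_A$ denoting the derivative of a well in its own depth,
$$
e-\partial_\tau Q=1-2X+Y-\Pi,
$$
where
$$
X=(1-\mu)\partial_AP_A+\mu\,\partial_AP_{A-A_0},\qquad
Y=(e-1)\big[1-(1-\mu)\partial_AP_A-\mu\,\partial_AU_{A_0,\rho}\big]\ge0.
$$
Put $s=\|x-c\|$.

If $s\le1/10$, then (9), (10), and $A_0\ge e^2$ give $X\ge1-s^4$, $Y\le s^4$, and $|\Pi|\le4s$. Hence $e-\partial_\tau Q\le-1/2$.

If $s>1/10$, then (10) gives $2X\le10\|\nabla_xQ\|$. By (11), $\Pi\le0$ during the split and the merge. In the remaining phases, $\Pi\le\|\nabla_xQ\|$ because speeds are at most $1$. Hence $e-\partial_\tau Q\ge1-11\|\nabla_xQ\|$, so one of $e-\partial_\tau Q$ and $\|\nabla_xQ\|$ is at least $1/12$.

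(iv) A stage has depth at most $r_0^2=O(1)$, so its value and gradient are $O(1)$. Masking preserves its boundary data and does not enlarge its support. Distinct stages occupy disjoint clock intervals, so the claim follows. ∎

### D. Proof of Lemma 3

**Step 1: The instance.** Divide all $\gamma_g$ and $\sigma_k$ by $\gamma_0$, so that $\gamma_0=1$. For each $g$, choose $r_0$ and $J\ge2$ with $r_{J+2}=n_g$, which is possible for large $K$. Then
$$
r_{J+1}=n_g^{0.95},\qquad r_J=n_g^{0.9025},\qquad r_{J-1}^2\ge n_g^{1.7}.
$$
Draw independent uniform unit directions $\omega_g^{\rm out}$. Define the outer waypoints $z_{-1}=0$ and $z_g=\frac12\gamma_gn_g^{0.95}\omega_g^{\rm out}$. Their norms increase with $g$.

Starting at $\tau=n_0$, lay out for each $g$ an interval $I_g$ of length $\gamma_gS_J$, followed by a pause of length $\gamma_g$. Let $S$ be the end of the last pause. Set $\gamma(\tau)=1$ on $[0,n_0]$ and $\gamma(\tau)=\gamma_g$ on $I_g$. Interpolate linearly in the pauses, keeping $\gamma$ constant in the last one.

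Let $A=2+(1+\tau)_+^2$ for $\tau\le0$, and let $A'=1+\gamma$ on $[0,S]$. Let $A'$ fall linearly to zero on $[S,S+1]$ and vanish afterwards. On $I_g$, put
$$
Q(x,\tau)=\gamma_g^2\,Q_g(x/\gamma_g,\tau/\gamma_g),
$$
where $Q_g$ is a level-$J$ move from $z_{g-1}/\gamma_g$ to $z_g/\gamma_g$ with slope $1/\gamma_g$ and depth $A/\gamma_g^2$. Elsewhere put $Q=P_A(x-z)$, where $z$ is the latest outer waypoint reached.

We check (13). The conditions on the endpoints and on $A'$ hold by construction, and $A\ge3$ gives the lower bound on the depth. The numbers $\gamma_gn_g$ grow geometrically, so $A\le C\gamma_gn_g$ through the pause after $I_g$, and for all $\tau$ if $g=\bar g$. Since $\gamma_g\ge n_g^{-0.6}$,
$$
A/\gamma_g^2\le Cn_g^{1.6}\le r_{J-1}^2 .
$$

Now define
$$
F=\psi(\tau)+W(x,\tau)-Q(x,\tau),\qquad W=\sqrt{1+(\|x\|-\varrho(\tau))_+^2}-1,
$$
where $\varrho(\tau)=\int_{-\infty}^\tau\min(t_+,1)\,dt$. Here $\psi=\tau$ for $\tau\ge0$ and $\psi=A-3-\tau$ for $\tau\le0$.

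By Lemma 4, $\nabla F$ is bounded and $\ell$-Lipschitz for an absolute constant $\ell$. From $F\ge\psi-A$ and $F(0)=-3$,
$$
F(0)-\inf F\le2+\int_0^S\gamma\,d\tau\le5\sum_gn_g\gamma_g^2.\tag{15}
$$

We claim that
$$
\|\nabla F(x,\tau)\|<\gamma_g/12\quad\Longrightarrow\quad\tau\text{ lies after }I_g\text{ and }Q(x,\tau)>0.\tag{16}
$$
This follows from four cases.

- Let $\tau\le0$. If $\|x\|\le1/10$, then $\partial_\tau F=-1+A'\|x\|^4/A^2\le-1/2$. Otherwise $\|\nabla_xF\|\ge\|\nabla_xW\|\ge1/12$, because $W$ and $-Q$ are both radially nondecreasing.
- Let $0\le\tau\le n_0$. Then $0\le-\partial_\tau W\le\|\nabla_xW\|$. As in Lemma 4(iii), $\partial_\tau F\le-1/2$ for $\|x\|\le1/10$, and $\partial_\tau F\ge1-11\|\nabla_xF\|$ otherwise.
- Let $\tau\ge n_0$ and $Q=0$. Then $\nabla Q=0$, since $Q\ge0$. Hence $\partial_\tau F\ge1-\|\nabla_xF\|$.
- Let $Q>0$, with $\tau$ in $I_l$ or the following pause. Then $\|x\|\le\gamma_ln_l^{0.95}$, whereas $\varrho(\tau)\ge(\gamma_ln_l-1)/2$. So $W$ vanishes nearby. Lemma 4(iii) gives $\|\nabla F\|\ge\gamma(\tau)/12$ on $I_l$. In the pause, its pointwise calculation gives the same bound, with $e=1/\gamma(\tau)$ and $\mu=\Pi=0$.

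Let $\hat F_k$ be $F$ with every move $Q_l$ satisfying $K\gamma_l\le\sigma_k$ masked. For large $K$, Lemma 4(iv) gives $\|\nabla\hat F_k-\nabla F\|\le\sigma_k$. We take $\ell$ large enough that $\hat F_k$ is also $\ell$-smooth.

With the original value of $\gamma_0$ restored, the instance is
$$
f(u)=\frac{\ell\gamma_0^2}{L}F\Big(\frac{Lu}{\ell\gamma_0}\Big).
$$
The model at time $k$ is the same rescaling of $\hat F_k$. By (15), Assumptions 1–3 hold once $K\ge5\ell$.

**Step 2: Recording what the controller can know.** Fix $(g,t)$ satisfying (7), and fix the controller's random seed. Treat $w_0,u_0,\dots,w_{t-1},u_{t-1}$ as $2t$ *requests*. The reply to $u_k$ is $(F,\nabla\hat F_k)$ at that point, and $w_k$ has no reply. Call the request $u_k$ *accurate* if $\sigma_k<K\gamma_g$.

The *nodes* are $Q_g$, its descendants of level at least $1$, and a root placed above $Q_g$. The root owns the directions $\omega_l^{\rm out}$ for $l\ge g$, and its interval is the whole clock axis. Lengths inside $Q_g$ are measured in its own units. We take clock intervals half-open. Since all functions are $C^1$, one-sided formulas determine gradients at their endpoints.

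Number the $N=N_J$ stages of $Q_g$ in clock order. We maintain a pointer to a current stage, initially the first, and stop if it passes the last. A waypoint and its direction are *disclosed* when the move ending at that waypoint precedes the current stage on the clock axis. The *record* consists of the pointer history, the disclosed directions, and the entries made below.

A request $(x,\tau)$ falls into one of three cases.

(a) *The clock precedes the relay of the current stage.* The disclosed directions determine the reply.

(b) *The clock lies in that stage's relay or merge.* Record $(x-a)^\top\omega$, where $a$ and $\omega$ belong to the stage. This determines $F$, because $\omega$ enters only through $\|x-a-\beta\omega\|^2$ for a known scalar $\beta$. Unless the request is accurate, the stage is masked and contributes nothing to the model gradient.

(c) *The clock is later.* Let $\nu$ be the lowest node that contains the current stage and whose interval contains $\tau$. The $U$ terms of $\nu$ and its ancestors are determined by the disclosed directions. The rest of $Q$, masked or not, vanishes outside a ball about $(1-\lambda)c+\lambda\tilde c$. Here $\lambda\in[0,1]$ depends only on $\tau$, and $c,\tilde c$ are undisclosed waypoints. By Lemma 4(ii) and (14), they can be chosen as follows, where $j$ is the level of $\nu$.

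| Position of $\tau$ | $(c,\tilde c)$ | Radius |
|---|---|---|
| A later child of $\nu\ne$ root | Endpoints of that child | $2r_{j-1}$ |
| Merge of $\nu$ | $(c_{m_j},c_{m_j})$ | $2r_{j-1}$ |
| Travel or rest of $\nu$ | $(c_{m_j},b)$ | $2r_{j-1}$ |
| $I_l$ with $l>g$ | $(z_{l-1},z_l)$ | $2\gamma_ln_l^{0.9025}$ |
| Pause after $I_l$ with $l\ge g$, or $\tau\ge S$ with $l=\bar g$ | $(z_l,z_l)$ | $2\gamma_ln_l^{0.9025}$ |

Each of $c,\tilde c$ is a known point plus a known multiple of a single direction. Record whether $x$ lies in the closed ball, and call this a *hit*. Charge the test to the direction of $c$ if $\lambda\le1/2$, and to that of $\tilde c$ otherwise.

After a hit, declare the owner of the charged direction *lost*, and move the pointer past that node. Without a hit, advance the pointer by one if the request was accurate or was the $\kappa$-th request at the current stage, where
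$$
\kappa=\lfloor(p-1)/16\rfloor\ge p/32 .
$$
Call this an *ordinary advance*.

Unless the procedure stops, the updated record determines the reply. Indeed, after a hit, or after an accurate request in case (b), the request falls under case (a) for the new pointer. The other situations were covered above. Therefore each request is a function of the preceding record.

Moreover, a hit either stops the procedure or discloses both directions involved in the test.

**Step 3: Nodes are rarely lost.** Let $\omega$ be a direction owned by a node of level $j\ge2$, and condition on all other directions. Until $\omega$ is disclosed or the procedure stops, every test involving $\omega$ is a miss. Nothing else in the record depends on $\omega$. The requests up to that point thus form a prefix of one fixed sequence.

Tests are charged to $\omega$ only while the pointer is inside its owner, so there are at most $\kappa N_j$ of them. In each one, the coefficient of $\omega$ in the center is at least $r_j/4$, and the radius is at most $2r_{j-1}$. A hit therefore places $\omega$ in a fixed ball of radius
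$$
8r_{j-1}/r_j\le\tfrac12r_{j-1}^{-1/20}.
$$
By (12), $m_jN_j\le4r_{j+2}^2\le r_{j-1}^{2.9}$. Lemma 2(a) and $p\ge80$ bound the probability that the node is lost by
$$
m_j\,\kappa N_j\,2^{-(p-2)}r_{j-1}^{-(p-2)/20}\le1/r_{j-1}.
$$

The same argument applies to $\omega_l^{\rm out}$. There are at most $\kappa N\le2\kappa n_g$ tests. A hit places this direction in a fixed ball of radius $16n_l^{-0.0475}\le\frac12n_l^{-1/25}$. So the root is lost with probability at most $\sum_{l\ge g}n_l^{-2}$.

Finally, let $\omega$ belong to a stage, and again condition on all other directions. The record does not depend on $\omega$ before the pointer reaches or skips that stage. While the stage is current, at most $\kappa$ entries involve $\omega$. Each is determined by one adaptively chosen inner product $\eta^\top\omega$. This includes the tests, which have the form $\|\eta-\beta\omega\|\le2r_0$.

A hit charged to $\omega$ has $\beta\ge r_1/4$ and so forces $\|\omega^\perp\|\le8r_0/r_1\le1/2$. By Lemma 2(b) and Markov's inequality applied to $1-\|\omega^\perp\|^2$, its probability is at most $4\kappa/(3(p-1))\le1/12$.

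**Step 4: Counting.** Call a stage *spoiled* if it or one of its ancestors is lost. For large $r_*$ and $K$, each stage is spoiled with probability at most
$$
\frac1{12}+\sum_{j\ge2}\frac1{r_{j-1}}+\sum_ln_l^{-2}\le\frac18 .
$$
By Markov's inequality, with probability at least $3/4$ more than $N/2$ stages are unspoiled. The pointer can pass these only by ordinary advances. By (7) and (12), for large $K$ the number of ordinary advances is at most
$$
\#\{k<t:\sigma_k<K\gamma_g\}+2t/\kappa\le64n_g/K\le N/2 .
$$
On this event the procedure never stops, so the root is not lost. By (16), a request with $\|\nabla F\|<\gamma_g/12$ would be a hit charged to the root. Hence no such request occurs. Averaging over the seed completes the proof. ∎

### E. Proof of Theorem 2

The upper bound is (5) with $\Gamma\le23L\Delta$. For the lower bound, put $s_k=\min(\sigma_k^2,L\Delta)$. We bound $TR_T^{\rm avg}$ from below in three ways.

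*The initial point.* Let $u^{(1)}$ be the first coordinate of $u$. The function $f(u)=\Delta\sin(\sqrt{L/\Delta}\,u^{(1)})$, with exact sensitivities, has $G_0=L\Delta$. Thus
$$
TR_T^{\rm avg}\ge L\Delta.\tag{17}
$$
This already proves the theorem for $p<80$.

*The first $p$ actuations.* Let $\rho^2=\Delta/(2L)$ and $u^*=\rho\sum_{i\ge0}2^{-i}\omega_i$, where the $\omega_i$ are independent uniform unit vectors in $\mathbb R^p$. Let $f$ be the radial Huber function with $f(u^*)=0$ whose gradient is $L$ times the projection of $u-u^*$ onto the ball of radius $\rho$. It is Lipschitz and $L$-smooth, and $f(0)\le2L\rho^2=\Delta$.

If $\sigma_k>0$, let $i_k$ be the least $i\ge0$ with $2L\rho2^{-i}\le\sigma_k$. At time $k$, supply the gradient obtained by keeping only the terms $i<i_k$ of $u^*$. Its error is at most $\sigma_k$, and $(L\rho2^{-i_k})^2\ge s_k/16$. If $\sigma_k=0$, supply the true gradient.

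Fix $k<p$ with $\sigma_k>0$. Condition on the seed and on all directions except $\omega=\omega_{i_k}$. Because the schedule is nonincreasing, no earlier model involves $\omega$. Each earlier value depends on $\omega$ through one inner product.

By the symmetry in Lemma 2(b), $\|w_k-u^*\|\ge\rho2^{-i_k}\|\omega^\perp\|$ with conditional probability at least $1/2$. Hence $\mathbb EG_k\ge s_k(1-k/p)/32$. Both factors are nonincreasing in $k$, so Chebyshev's sum inequality gives
$$
TR_T^{\rm avg}\ge\frac1{64}\sum_{k<\min(p,T)}s_k.\tag{18}
$$

*The remaining actuations.* Assume $p\ge80$, $T>p$, and $s_p>0$, since otherwise (17) and (18) suffice. Let $t_g=2^gp$, and let $\bar g$ be the last index with $t_g<T$. Define
$$
X_g=2^gs_{t_g},\qquad\hat X_g=\max_{i\le g}2^{-(g-i)/5}X_i,\qquad Z=\sum_{g\le\bar g}\hat X_g ,
$$
and let $\mathcal G=\{g\le\bar g:\hat X_g=X_g\}$. Monotonicity of $s_k$ gives $\sum_{p\le k<T}s_k\le pZ$. Outside $\mathcal G$ we have $\hat X_g=2^{-1/5}\hat X_{g-1}$, so $Z\le8\sum_{g\in\mathcal G}X_g$.

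Apply Lemma 3 with
$$
n_0=K,\qquad\gamma_g^2=\vartheta2^{-g}\hat X_g,\qquad\vartheta=K^{-2}\min(1,L\Delta/Z).
$$
Its hypotheses hold because $\gamma_g^2=\max(\vartheta s_{t_g},2^{-1.2}\gamma_{g-1}^2)$ and $K\sum_gn_g\gamma_g^2=K^2\vartheta Z\le L\Delta$.

For $g\in\mathcal G$ and $k<t_g$, we have $K^2\gamma_g^2\le s_{t_g}\le\sigma_k^2$. Thus (7) holds with $t=t_g$, and $\mathbb EG_k\ge\gamma_g^2/192$. Sum over the disjoint ranges $t_{g-1}\le k<t_g$, with $t_{-1}=0$. Each contains at least $t_g/2$ indices, so
$$
TR_T^{\rm avg}\ge\frac{p\vartheta}{384}\sum_{g\in\mathcal G}X_g
\ge\frac{1}{3072K^2}\min\Big\{\sum_{p\le k<T}s_k,\ pL\Delta\Big\}.\tag{19}
$$
Averaging (17), (18), and (19) proves the theorem. ∎

### F. Proof of Theorem 3

The upper bound is (6) with $\Gamma\le23L\Delta$. For the lower bound, take $\bar g=0$ and
$$
\gamma_0^2=\frac{V_T'}{2K^2},\qquad m=\#\{k<T:\sigma_k<K\gamma_0\},\qquad n_0=K(1+m+T/p).
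$$
Since $\sigma_{(m)}^2\le V_T'/2$, the definition of $V_T'$ gives $L\Delta/(1+m+T/p)\ge V_T'/2$. Hence $Kn_0\gamma_0^2\le L\Delta$, and (7) holds with $t=T$.

By Lemma 3 and averaging, every controller has a fixed instance on which $\min_{k<T}G_k\ge\gamma_0^2/144$ with probability at least $3/4$. Therefore $R_T^{\rm best}\ge V_T'/(384K^2)$. ∎
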